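# Empirical Risk Minimization for Stochastic Convex Optimization: The Sharp Sample Size for $O(1/n^2)$-type Risk Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Yang and Jin (2017) proved that empirical risk minimization (ERM) with smooth convex losses and a strongly convex risk has excess risk $O(1/[\lambda n^2]+\kappa F_*/n)$ once $n=\Omega(\kappa d\log n)$. Here $\lambda$ is the modulus of strong convexity, $\kappa$ the condition number, $F_*$ the minimal risk and $d$ the dimension. We determine how many samples this bound needs. First, we prove it for $n=\Omega(\kappa\min\{d,k+\log\kappa\})$, where $k\le d$ is the effective rank of the curvature of a single loss. The risk only needs to grow quadratically, and the domain may be unbounded and infinite-dimensional. Second, we show that under these assumptions this sample size is necessary, up to a constant, at fixed confidence. Third, for generalized linear models with convex losses, the earlier dimension-free requirement $\Omega(\kappa^2)$ drops to $\Omega(\kappa\log\kappa)$, and the logarithm cannot be removed. This settles an open problem of Zhang, Yang and Jin. Finally, we extend the analysis to non-convex losses, to risks without growth, and to arbitrary norms on $\mathbb R^d$.

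**Keywords:** Empirical Risk Minimization, Stochastic Convex Optimization, Excess Risk, Chaining

## 1. Introduction

Many problems in learning and operations research ask for a minimizer of an expectation that can only be sampled. We write such a problem as

$$\min_{w\in\mathcal W}\ F(w)=\mathbb E_{f\sim\mathbb P}[f(w)]+r(w),$$

where $\mathcal W$ is convex, $f$ is a random loss, and $r$ is a known convex regularizer, possibly zero. Given independent samples $f_1,\dots,f_n$, ERM returns a minimizer $\widehat w$ over $\mathcal W$ of

$$\widehat F(w)=\frac1n\sum_{i=1}^n f_i(w)+r(w).$$

Its excess risk is $F(\widehat w)-F_*$, where $F_*=\min_{\mathcal W}F$.

The main theorem of Zhang, Yang and Jin (2017, Theorem 3), henceforth ZYJ, concerns nonnegative, convex, $L$-smooth losses on a bounded subset of $\mathbb R^d$. If $F$ is Lipschitz and $\lambda$-strongly convex, and $\kappa=L/\lambda$, then with high probability

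$$F(\widehat w)-F_*=O\left(\frac1{\lambda n^2}+\frac{\kappa F_*}{n}\right)\qquad\text{provided } n=\Omega(\kappa d\log n).\tag{1}$$

For generalized linear models they replace the proviso by $n=\Omega(\kappa^2)$, and they ask whether convexity of the loss reduces it to $\Omega(\kappa)$.

The risk bound in (1) is free of $d$, so the main limitation is the sample size. We show that the sample size is governed by the number of directions in which *one loss* can be curved. Suppose the curvature of each loss is bounded by an operator $A$, which may depend on the loss, with $\|A\|\le L$ and $\operatorname{tr}A\le kL$. Ordinary smoothness gives $k=d$, a linear model with $m$ outputs gives $k=m$, and a generalized linear model gives $k=1$. Define

$$d_*=\min\{d,\ k+\log\kappa\}.$$

**Table 1.** Order of the sample size for a bound of type (1), at fixed confidence. Rows marked † also require $\widehat F$ to be convex. QG stands for quadratic growth and PL for the Polyak–Łojasiewicz condition.

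| Result | Smooth loss $f$ | Risk $F$ | Sample size |
|---|---|---|---|
| ZYJ, Theorem 3 | convex | Lipschitz, strongly convex | $\kappa d\log n$ |
| ZYJ, Theorem 5 † | general | strongly convex | $\kappa^2d\log n$ |
| ZYJ, Theorem 8 † | generalized linear | strongly convex | $\kappa^2\log\log n$ |
| Xu and Zeevi (2024) | general | PL | $\kappa^2 d$ |
| Theorem 1 | convex | QG | $\kappa d_*$ |
| Theorem 3 † | $\alpha$-weakly convex | QG | $\kappa(1+\alpha/\lambda)d$ |
| Corollary 6 | convex, generalized linear | QG | $\kappa\log\kappa$ |
| Theorem 7 | convex | QG | $\kappa d_*$ is necessary |

Our contributions are as follows.

- The risk bound in (1) holds once $n=\Omega(\kappa d_*)$, with no larger constants in the bound (Theorem 1). Boundedness of the domain and Lipschitz continuity are not needed.
- Under our assumptions, the order $\kappa d_*$ is optimal for every $k\le d$ and $\kappa\ge16$ (Theorem 7).
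- For generalized linear models with convex losses, the dimension-free sample size is $\Theta(\kappa\log\kappa)$ (Corollary 6 and Theorem 7).
- Without individual convexity, the required sample size grows with the average non-convexity of the losses (Theorem 3). This interpolates between the orders $\kappa d$ and $\kappa^2d$.
- The same analysis sharpens the $\widetilde O(d/n+\sqrt{F_*/n})$ bound of ZYJ (Theorem 4) and covers every norm on $\mathbb R^d$ (Theorem 5).

## 2. Related Work

We review the closest risk bounds and then the sources of our techniques.

### 2.1 ERM for Stochastic Optimization

Shalev-Shwartz et al. (2009) and Feldman (2016) showed that ERM can fail in high dimension, and Burla and Livni (2026) strengthened these lower bounds. Carmon, Livni and Yehudayoff (2024) proved that $\widetilde O(d/\epsilon+1/\epsilon^2)$ samples suffice for convex Lipschitz losses. Liu et al. (2018) extended the fast rates of ZYJ to error bound conditions, which include quadratic growth. Xu and Zeevi (2024) treated the PL condition. Both need a sample size at least linear in $d$.

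Algorithmic stability gives dimension-free bounds (Klochkov and Zhivotovskiy, 2021). Zhu et al. (2025) obtained $\widetilde O(1/n^2)$ rates in this way for $n=\Omega(\kappa^2)$. Nguyen-Cung and Nguyen (2026) removed their logarithmic factors, under a sample size condition that can be linear in $\kappa$. These results assume a uniformly stable algorithm, or a curvature condition on the *empirical* risk. Neither follows from curvature of $F$: in the instances of Theorem 7, the empirical risk is flat along a segment.

### 2.2 ERM for Supervised Learning

Srebro, Sridharan and Tewari (2010) proved optimistic rates for smooth nonnegative losses, with a factor $\log^3n$. For quadratic losses, sample sizes of order $\kappa\log d$ follow from the matrix Chernoff inequality (Tropp, 2012). Related guarantees hold under self-concordance, which controls third derivatives (Marteau-Ferey et al., 2019; Ostrovskii and Bach, 2021). We make no such assumption, and Theorem 7 shows that a term linear in $k$ then appears.

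### 2.3 Techniques

We split the loss into a linear part and a nonnegative Bregman divergence, following Carmon et al. (2024). We also use the self-bounding property of smooth nonnegative functions, as Srebro et al. (2010) do. For scalar linear models, combining those two works would already give a sample size of $\kappa$ times a power of $\log n$. The exact order, and the case of general $k$, need a finer argument.

Our covering estimate is the dual Sudakov inequality of Pajor and Tomczak-Jaegermann, with the Gaussian proof in Ledoux and Talagrand (1991). Lemma 11(b) is a coding form of Talagrand's ellipsoid theorem (Talagrand, 2014; see also van Handel, 2018), and we prove it directly. Lee (2023) and Jambulapati et al. (2024) use related chaining arguments for sparsification.

Smoothness matrices (Safaryan et al., 2021) and separate upper and lower curvature bounds (Allen-Zhu and Yuan, 2016) come from the optimization literature. Our second lower bound adapts Feldman's construction with nearly orthogonal directions.

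## 3. Faster Rates from Fewer Samples

We state the assumptions, the general bounds, their consequence for supervised learning, and the lower bounds. Throughout, $0<\delta<1/2$, and $C$ denotes an absolute constant that we have not optimized.

### 3.1 Assumptions

Let $\mathcal H$ be a separable real Hilbert space of dimension $d\le\infty$. The set $\mathcal W\subseteq\mathcal H$ and the function $r:\mathcal W\to\mathbb R$ are convex, and $F$ has a minimizer $w_*\in\mathcal W$. The loss $f:\mathcal H\to\mathbb R$ is differentiable, and $f(w_*)$ is integrable. Write

$$D_f(w',w)=f(w')-f(w)-\langle\nabla f(w),w'-w\rangle,$$

$$M=\operatorname*{ess\,sup}\|\nabla f(w_*)\|<\infty,\qquad \sigma^2=\mathbb E\|\nabla f(w_*)\|^2 .$$

**Assumption 1.** There are numbers $L>0$ and $k\ge1$, and a random positive semidefinite operator $A$, such that almost surely $\|A\|\le L$, $\operatorname{tr}A\le kL$, and

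$$D_f(w+v,w)\le\tfrac12\langle v,Av\rangle\qquad\text{for all }w,v\in\mathcal H.$$

**Assumption 2.** For some $\lambda>0$ and all $w\in\mathcal W$, we have $F(w)-F_*\ge\frac\lambda2\|w-w_*\|^2$. Increasing $L$ if necessary, we take $\kappa=L/\lambda\ge1$.

**Assumption 3.** We use one of the following two conditions.

**(a)** The loss $f$ is almost surely convex.

**(b)** There is a random operator $B$ such that almost surely $0\preceq B\preceq A$ and $D_f(w+v,w)\ge-\frac12\langle v,Bv\rangle$ for all $w,v$. In this case we set $\nu=1+\|\mathbb EB\|/\lambda$.

**Remark 1.** An $L$-smooth loss on $\mathbb R^d$ satisfies Assumption 1 with $A=LI$ and $k=d$, and strong convexity implies Assumption 2. If $f\ge0$, evaluating $f$ at $w-\nabla f(w)/L$ gives $\|\nabla f(w)\|^2\le2Lf(w)$. Hence

$$\sigma^2\le2L\,\mathbb Ef(w_*)\le 2LF_*\qquad\text{when } f\ge0\text{ and }r\ge0.\tag{2}$$

ZYJ state smoothness over $\mathcal W$, but their proof uses this self-bounding property, which needs smoothness and nonnegativity beyond $\mathcal W$. We therefore read their assumptions on the loss, like ours, as holding on the whole space.

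### 3.2 Risk Bounds for Stochastic Convex Optimization

Our bounds hold simultaneously for all points of

$$\widehat{\mathcal W}=\{w\in\mathcal W:\widehat F(w)\le\widehat F(w_*)\},$$

a set that contains every empirical minimizer. The main result is the following.

**Theorem 1.** *Suppose Assumptions 1, 2 and 3(a) hold, and*

$$n\ge C\kappa\left(\min\{d,\ k+\log\kappa\}+\log\frac2\delta\right).\tag{3}$$

*Then, with probability at least $1-2\delta$, every $w\in\widehat{\mathcal W}$ satisfies*

$$F(w)-F_*\le\frac{32M^2\log^2(2/\delta)}{\lambda n^2}+\frac{16\sigma^2\log(2/\delta)}{\lambda n}.\tag{4}$$

*If $f$ and $r$ are nonnegative, the last term is at most $32\kappa F_*\log(2/\delta)/n$.*

**Remark 2.** The corresponding bound of ZYJ has the same first term, the constant $128$ in place of $32$ in the second, and further terms that depend on a discretization scale $\varepsilon$. It requires $n\ge8\kappa(d\log(6R/\varepsilon)+\log(2/\delta))$, where $R$ is the radius of the domain and $\varepsilon$ is taken to be $n^{-2}$. When $k=d$, Theorem 1 saves the logarithmic factor. In general it saves a further factor $d/d_*$, and it applies when $d=\infty$.

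The gain can be polynomial even if nothing is known about the losses beyond ordinary smoothness.

**Corollary 2.** *Let $f$ be convex and $L$-smooth on $\mathbb R^d$. Suppose $F(w)-F_*\ge\frac12\langle w-w_*,Q(w-w_*)\rangle$ on $\mathcal W$, where $Q$ is symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_d=\lambda\in(0,L]$. Then the conclusion of Theorem 1 holds once*

$$n\ge C\left(\sum_{j=1}^d\frac L{\lambda_j}+\kappa\log\frac{2\kappa}\delta\right).$$

For example, if all but a few of the $\lambda_j$ are of order $L$, then order $d+\kappa\log\kappa$ samples suffice at fixed confidence.

We next drop the convexity of the individual losses.

**Theorem 3.** *Suppose Assumptions 1, 2 and 3(b) hold, and*

$$n\ge C\kappa\nu\left(\min\{d,\ (k+\log\kappa)\log(2\nu)\}+\log\frac2\delta\right).\tag{5}$$

*Then, with probability at least $1-2\delta$, the following holds: if $\widehat F$ is convex on $\mathcal W$, every $w\in\widehat{\mathcal W}$ satisfies (4).*

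**Remark 3.** Suppose $f$ is $L$-smooth on $\mathbb R^d$ and $f+\frac\alpha2\|\cdot\|^2$ is convex, with $\alpha\le L$. Then $\nu=1+\alpha/\lambda$, so non-convexity of order $\lambda$ costs only a constant factor. Taking $\alpha=L$ gives the fast rate in Theorem 5 of ZYJ without the $\log n$ in its sample size.

The next result needs no growth condition.

**Theorem 4.** *Suppose Assumptions 1 and 3(a) hold, and $\|w-w_*\|\le R$ on $\mathcal W$. For every $n$, with probability at least $1-2\delta$, every $w\in\widehat{\mathcal W}$ satisfies*

$$F(w)-F_*\le\frac{CLR^2}{n}\left(\min\{d,k+\log n\}+\log\frac2\delta\right)+\frac{4RM\log(2/\delta)}n+2R\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.$$

By (2), this replaces $d\log n$ in Theorem 1 of ZYJ by $\min\{d,k+\log n\}$.

ZYJ also ask about non-Euclidean geometries. To state our answer in finite dimension, define the gradient noise

$$\xi=\frac1n\sum_{i=1}^n\nabla f_i(w_*)-\mathbb E\nabla f(w_*).$$

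**Theorem 5.** *Let $\|\cdot\|$ be any norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$. Suppose that almost surely $0\le D_f(w+v,w)\le\frac L2\|v\|^2$ for all $w,v$, and that Assumption 2 holds in this norm. Let $\zeta>0$ satisfy $\Pr(\|\xi\|_*>\zeta)\le\delta$. If $n\ge C\kappa(d+\log(2/\delta))$, then with probability at least $1-2\delta$, every $w\in\widehat{\mathcal W}$ satisfies $F(w)-F_*\le4\zeta^2/\lambda$.*

### 3.3 Risk Bounds for Supervised Learning

Consider $f(w)=\ell(\Phi w,y)$, where $\Phi:\mathcal H\to\mathbb R^m$ is a random linear map with $\|\Phi\|\le X$, and $\ell(\cdot,y)$ is $\beta$-smooth. Generalized linear models are the case $m=1$, $\Phi w=\langle x,w\rangle$. Assumption 1 holds with $A=\beta\Phi^*\Phi$, $L=\max\{\beta X^2,\lambda\}$ and $k=m$, because $A$ has rank at most $m$. Theorem 1 and the first inequality in (2) give the following.

**Corollary 6.** *Let $\ell(\cdot,y)$ also be convex and nonnegative, and let Assumption 2 hold. If $n\ge C\kappa(m+\log(2\kappa/\delta))$, then with probability at least $1-2\delta$, every empirical minimizer satisfies*

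$$F(\widehat w)-F_*\le\frac{32M^2\log^2(2/\delta)}{\lambda n^2}+\frac{32\kappa\,\mathbb E[\ell(\Phi w_*,y)]\log(2/\delta)}n .$$

**Remark 4.** The regularizer may be non-smooth. The growth of $F$ may come from the loss, the regularizer or the constraint.

For a non-convex scalar loss, Theorem 3 applies with $B=A$ and $\nu=1+\beta\|\mathbb E[x\otimes x]\|/\lambda$. It improves the requirement $\kappa^2$ of ZYJ when $\nu\ll\kappa/\log^2\kappa$. When $\nu$ is of order $\kappa$, their requirement is smaller by logarithmic factors.

### 3.4 Lower Bounds

**Theorem 7.** *Let $\kappa\ge16$, and let $k$ be an integer with $1\le k\le d$. In each case below there is an instance satisfying Assumptions 1, 2 and 3(a), with $L=1$, $\lambda=1/\kappa$, $r=0$, nonnegative losses and a compact domain, that has the stated property.*

**(a)** *Let $\delta<1/4$ and $n\le\frac\kappa2\log\frac{\min\{d,\lfloor\kappa\rfloor\}}{4\delta}$. The instance is a least squares problem with $M=F_*=0$, and $F$ is $\lambda$-strongly convex on $\mathcal W$. With probability greater than $2\delta$, some empirical minimizer has excess risk $\lambda/2$.*

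**(b)** *Let $\kappa\le n\le\kappa d_*/14$. With probability greater than $1/25$, some empirical minimizer satisfies*

$$F(\widehat w)-F_*\ge\frac1{4480}\sqrt{\frac{\kappa d_*}n}\left(\frac{M^2}{\lambda n^2}+\frac{\kappa F_*}n\right)>0.$$

**Remark 5.** Fix $\delta\le1/50$ and multiply the right side of (4) by any constant. By Theorem 7, the resulting statement is false for all $n\le c\kappa d_*$, where $c>0$ depends only on $\delta$ and that constant. Part (a) covers $n<\kappa$, and part (b) covers the rest.

Part (a) also shows that the term $\kappa\log(1/\delta)$ is needed. For $d\ge\kappa$, it shows that the order $\kappa\log(\kappa/\delta)$ in Corollary 6 with $m=1$ is optimal even under strong convexity. This answers the third open problem of ZYJ: convexity reduces $\kappa^2$ to $\kappa\log\kappa$, but not to $\kappa$.

For the instance in part (b) we establish quadratic growth only, not strong convexity.

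## 4. Analysis

This section proves the upper bounds. Theorem 7 is proved in Appendix A.

### 4.1 The Key Idea

Define

$$h(u)=D_f(w_*+u,w_*),\qquad H(u)=\mathbb Eh(u),\qquad\widehat H(u)=\frac1n\sum_{i=1}^nh_i(u).$$

For $u\in\mathcal W-w_*$, let $\mathcal E(u)=F(w_*+u)-F_*$. Expanding the definitions gives

$$\widehat F(w_*+u)-\widehat F(w_*)=\mathcal E(u)+\widehat H(u)-H(u)+\langle\xi,u\rangle .$$

Therefore

$$\mathcal E(u)\le H(u)-\widehat H(u)+\|\xi\|\,\|u\|\qquad\text{whenever } w_*+u\in\widehat{\mathcal W}.\tag{6}$$

We also have

$$H(u)\le\mathcal E(u)\qquad\text{for all }u\in\mathcal W-w_*.\tag{7}$$

To see this, let $\psi(u)=\mathcal E(u)-H(u)=r(w_*+u)-r(w_*)+\langle\mathbb E\nabla f(w_*),u\rangle$. This function is convex and vanishes at $0$. For $0<t\le1$, it follows that $t\psi(u)\ge\psi(tu)\ge-H(tu)\ge-Lt^2\|u\|^2/2$. Divide by $t$ and let $t\to0$.

By (6) and (7), it suffices to approximate $H$ by $\widehat H$ to a small *relative* error on one ball. ZYJ instead control the deviation of gradients. For the scalar function $h$, a sample with $\sqrt{h(u)}\approx2^{-j}$ matters only at precisions near $2^{-j}$. The cost of describing $u$ at all precisions is bounded by a telescoping sum of squared norms, so we do not pay for the number of scales.

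### 4.2 Proof of Theorems 1 and 3

Theorem 1 follows from Theorem 3 with $B=0$ and $\nu=1$, together with (2). We prove Theorem 3 using two lemmas.

**Lemma 8.** *Suppose Assumptions 1 and 3(a) hold. Fix $\rho>0$ and $0<\eta\le1/2$. With probability at least $1-\delta$, for all $\|u\|\le\rho$,*

$$|\widehat H(u)-H(u)|\le\eta H(u)+\frac{CL\rho^2}{\eta n}\left(\min\Big\{d,\ (k+\log n)\log\frac1\eta\Big\}+\log\frac2\delta\right).$$

*For the losses and the norm of Theorem 5, the same holds with $d$ in place of the minimum.*

**Lemma 9** (Smale and Zhou, 2007, Lemma 2). *Let $Z_1,\dots,Z_n$ be i.i.d. in a Hilbert space, with $\|Z_i\|\le M$ almost surely and $\mathbb E\|Z_i\|^2=\sigma^2$. With probability at least $1-\delta$,*

$$\Big\|\frac1n\sum_{i=1}^n(Z_i-\mathbb EZ_i)\Big\|\le\zeta_0:=\frac{2M\log(2/\delta)}n+\sqrt{\frac{2\sigma^2\log(2/\delta)}n}.$$

Let $\zeta>0$ be any number with $\Pr(\|\xi\|>\zeta)\le\delta$, and put $\rho=3\zeta/\lambda$.

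**Step 1: deviation on the ball.** Let $f^-(w)=\frac12\langle w,Bw\rangle$ and $f^+=f+f^-$. Both are convex, and both satisfy Assumption 1 with $2A$, $2L$ and $k$. Define $H^\pm$ and $\widehat H^\pm$ from them as above, so that $H=H^+-H^-$ and $\widehat H=\widehat H^+-\widehat H^-$. For $u\in\mathcal W-w_*$ with $\|u\|\le\rho$, inequality (7) gives

$$H^+(u)+H^-(u)=H(u)+\langle u,(\mathbb EB)u\rangle\le\mathcal E(u)+\nu\lambda\rho^2.$$

Apply Lemma 8 to $f^+$ and $f^-$, with $\eta=1/(36\nu)$ and failure probability $\delta/2$ each. With probability at least $1-\delta$, all such $u$ satisfy

$$H(u)-\widehat H(u)\le\frac{\mathcal E(u)}{36}+\frac{\lambda\rho^2}{36}+\lambda\rho^2\cdot\frac{C_1\kappa\nu}n\left(\min\{d,(k+\log n)\log(2\nu)\}+\log\frac2\delta\right),$$

where $C_1$ is absolute.

We claim that the last term is at most $\lambda\rho^2/36$ when the constant $C$ in (5) is large enough. This is immediate if the minimum in (5) equals $d$. Otherwise put $a=\kappa\nu\log(2\nu)$, so that $n\ge Ca(k+\log\kappa)$. Since $\nu\le2\kappa$, we have $a\le8\kappa^3$, and therefore

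$$\log n=\log a+\log(n/a)\le3+3\log\kappa+\sqrt{n/a}.$$

Thus $a(k+\log n)/n\le4/C+1/\sqrt C$. Also $\kappa\nu\log(2/\delta)/n\le1/C$, and the claim follows. In particular,

$$H(u)-\widehat H(u)\le\frac{\mathcal E(u)}9+\frac{\lambda\rho^2}{18}\qquad\text{for all }u\in\mathcal W-w_*\text{ with }\|u\|\le\rho.\tag{8}$$

**Step 2: localization.** With probability at least $1-2\delta$, both (8) and $\|\xi\|\le\zeta=\lambda\rho/3$ hold. On this event, let $w_*+u\in\widehat{\mathcal W}$ with $\|u\|\le\rho$. By (6), $\frac89\mathcal E(u)\le(\frac1{18}+\frac13)\lambda\rho^2$, so

$$\mathcal E(u)\le\frac7{16}\lambda\rho^2\le\frac{4\zeta^2}\lambda.\tag{9}$$

Assumption 2 then gives $\|u\|^2\le\frac78\rho^2$. Hence no point of $\widehat{\mathcal W}$ is at distance exactly $\rho$ from $w_*$. If $\widehat F$ is convex, then $\widehat{\mathcal W}$ is convex and contains $w_*$, so it has no point at a larger distance either. Thus (9) holds on all of $\widehat{\mathcal W}$.

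By Lemma 9 we may take $\zeta=\zeta_0$, or let $\zeta\downarrow0$ if $\zeta_0=0$. Since

$$\zeta_0^2\le\frac{8M^2\log^2(2/\delta)}{n^2}+\frac{4\sigma^2\log(2/\delta)}n,$$

inequality (9) implies (4). ∎

### 4.3 Proof of Lemma 8

We measure the size of a set $T\subseteq\mathbb R^m$ by the cost of describing its points at all precisions. Put $\epsilon_j=2^{-j}$.

A *code* consists, for each $j\ge1$, of a countable family $\mathcal C_j$ of vectors in $\mathbb R^m$, called words, and lengths $b_j:\mathcal C_j\to[0,\infty)$ with $\sum_{c\in\mathcal C_j}e^{-b_j(c)}\le1$. Repeated words are allowed.

For $q\ge1$, put $q_j=\min\{2^j,q\}$. We say that $T$ has *$q$-cost at most $\Lambda$* if there is a code in which every $g\in T$ has words $c_j\in\mathcal C_j$ satisfying

$$\|g-c_j\|_\infty\le\epsilon_j\quad\text{for all }j\ge1,\qquad\sum_{j\ge1}\epsilon_j^2q_j\,b_j(c_j)\le\Lambda .$$

**Lemma 10.** *Let $h$ be a random continuous function from a separable metric space $U$ to $[0,1]$, with mean $H$. Let $\widehat H$ be the average of $n$ independent copies. Let $0<\eta\le1/2$ and $q=\log_2(1/\eta)$. Suppose that for $2n$ independent copies, the set $T=\{(\sqrt{h_i(u)})_{i\le2n}:u\in U\}$ almost surely has $q$-cost at most $\Lambda$. Then, with probability at least $1-\delta$,*

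$$|\widehat H(u)-H(u)|\le\eta H(u)+\frac{C(\Lambda+\log(2/\delta))}{\eta n}\qquad\text{for all }u\in U.$$

**Lemma 11.** *Let $g_1,\dots,g_m$ be real functions on a normed space, and let $T=\{(g_i(u))_{i\le m}:\|u\|\le1\}$.*

**(a)** *If the space has dimension $d<\infty$ and each $g_i$ is $1$-Lipschitz, then $T$ has $q$-cost at most $3d$.*

**(b)** *Suppose the space is a Hilbert space and $|g_i(u)-g_i(v)|^2\le\langle u-v,S_i(u-v)\rangle$ for all $u,v$, where $0\preceq S_i\preceq I$, $\operatorname{tr}S_i\le k$ and $k\ge1$. Then $T$ has $q$-cost at most $Cq(k+\log m)$.*

We now prove Lemma 8. By convexity and Assumption 1, for all $u,v\in\mathcal H$ and $t\in\mathbb R$,

$$0\le h(u+tv)\le h(u)+t\langle\nabla h(u),v\rangle+\frac{t^2}2\langle v,Av\rangle .$$

The right side is nonnegative for every $t$, so $\langle\nabla h(u),v\rangle^2\le2h(u)\langle v,Av\rangle$. Substituting this at $t=1$, and then exchanging $u$ and $u+v$, we obtain

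$$\big|\sqrt{2h(u+v)}-\sqrt{2h(u)}\big|\le\langle v,Av\rangle^{1/2}.$$

The function $u\mapsto2h(\rho u)/(L\rho^2)$ takes values in $[0,1]$ on the unit ball. Its square root is $1$-Lipschitz and satisfies the hypothesis of Lemma 11(b) with $S=A/L$. Apply Lemma 10 with the smaller of the two costs from Lemma 11, taking $m=2n$, and multiply by $L\rho^2/2$.

For a general norm, replace $\langle v,Av\rangle$ by $L\|v\|^2$ and use only Lemma 11(a). ∎

### 4.4 Proof of Lemma 10

By continuity we may assume that $U$ is countable. Condition on $h_1,\dots,h_{2n}$ and fix a code for $T$. Add a level $\mathcal C_0=\{0\}$ with $b_0=0$.

**Step 1: a truncated chain.** For $g\in T$ with words $c_j$, define $a_{ij}=\max\{0,(c_j)_i-\epsilon_j\}$. Then $a_{i0}=0$, and $\max\{0,g_i-2\epsilon_j\}\le a_{ij}\le g_i$ for all $j\ge0$. Consequently

$$g_i^2=\sum_{j\ge1}(a_{ij}^2-a_{i,j-1}^2),\qquad|a_{ij}^2-a_{i,j-1}^2|\le g_i\min\{g_i,8\epsilon_j\}.\tag{10}$$

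Put $\theta=\eta/128$ and

$$\Delta_{ij}=(a_{ij}^2-a_{i,j-1}^2)\,\mathbf 1\{\theta a_{i,j-1}\le\epsilon_j\}.$$

The vector $(\Delta_{ij})_{i\le 2n}$ depends on $g$ only through the pair $(c_{j-1},c_j)$.

If the indicator vanishes, then $\epsilon_j<\theta g_i$. These $\epsilon_j$ sum to at most $2\theta g_i$, so (10) gives

$$\Big|g_i^2-\sum_{j\ge1}\Delta_{ij}\Big|\le16\theta g_i^2=\frac\eta8g_i^2.\tag{11}$$

If the indicator equals one, then $g_i\le a_{i,j-1}+4\epsilon_j\le(4+1/\theta)\epsilon_j$. At most $1+\log_2(4+1/\theta)\le10q$ such indices have $\epsilon_j<g_i$. By (10), every index satisfies $\Delta_{ij}^2/\epsilon_j^2\le64g_i^2$. The indices with $\epsilon_j\ge g_i$ contribute in total at most $\sum g_i^4/\epsilon_j^2\le\frac43g_i^2$. Using $1/q_j\le2^{-j}+1/q$, we conclude that

$$\sum_{j\ge1}\frac{\Delta_{ij}^2}{\epsilon_j^2q_j}\le64g_i^2+\frac{640q+4/3}{q}\,g_i^2\le Kg_i^2,\qquad K=706.\tag{12}$$

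**Step 2: random signs.** Let $\varsigma_1,\dots,\varsigma_n$ be independent uniform signs. For fixed $x\in\mathbb R^n$ and $s,t>0$, the bound $\cosh z\le e^{z^2/2}$ and Markov's inequality give

$$\Pr\Big(\Big|\sum_i\varsigma_ix_i\Big|>\frac s2\|x\|_2^2+\frac ts\Big)\le2e^{-t}.$$

For each $j\ge1$ and each pair $(c_{j-1},c_j)\in\mathcal C_{j-1}\times\mathcal C_j$, apply this with

$$x_i=\Delta_{ij}-\Delta_{n+i,j},\qquad s=\frac\eta{8K\epsilon_j^2q_j},\qquad t=t_j:=b_{j-1}(c_{j-1})+b_j(c_j)+j+\log\frac4\delta .$$

The failure probabilities sum to at most $\frac\delta2\sum_{j\ge1}e^{-j}\le\delta/2$.

Suppose no failure occurs. Sum over $j$, and use $\|x\|_2^2\le2\sum_{i\le2n}\Delta_{ij}^2$ together with (11) and (12). For every $g\in T$ this gives

$$\Big|\sum_{i\le n}\varsigma_i(g_i^2-g_{n+i}^2)\Big|\le\frac\eta4\sum_{i\le2n}g_i^2+\frac{8K}\eta\sum_{j\ge1}\epsilon_j^2q_jt_j .$$

The weights $\epsilon_j^2q_j$ decrease in $j$ and are at most $2^{-j}$. The last sum is therefore at most $2\Lambda+2+\log(4/\delta)$.

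Let $\widehat H'$ be the average of $h_{n+1},\dots,h_{2n}$. Swapping $h_i$ with $h_{n+i}$ whenever $\varsigma_i=-1$ preserves both the joint law and $\widehat H+\widehat H'$. Hence, with probability at least $1-\delta/2$, for all $u\in U$,

$$|\widehat H(u)-\widehat H'(u)|\le\frac\eta4\big(\widehat H(u)+\widehat H'(u)\big)+\tau,\qquad\tau=\frac{8K}{\eta n}\Big(2\Lambda+2+\log\frac4\delta\Big).\tag{13}$$

**Step 3: removing the second sample.** For fixed $u$, the variance of $\widehat H'(u)$ is at most $H(u)/n$. By Chebyshev's inequality, with probability at least $1/2$,

$$|\widehat H'(u)-H(u)|\le\sqrt{2H(u)/n}\le\frac\eta4H(u)+\frac2{\eta n}.\tag{14}$$

Suppose (13) and (14) both hold at $u$. Since $\eta/4\le1/8$, the triangle inequality gives

$$\tfrac78|\widehat H(u)-H(u)|\le\tfrac98|\widehat H'(u)-H(u)|+\tfrac\eta2H(u)+\tau,$$

and hence

$$|\widehat H(u)-H(u)|\le\eta H(u)+\frac3{\eta n}+2\tau.\tag{15}$$

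If the first sample violates (15), choose the first violating $u$ in an enumeration of $U$. With conditional probability at least $1/2$, inequality (14) holds at this $u$, and then (13) fails. So (15) is violated with probability at most $\delta$. ∎

### 4.5 Proof of Lemma 11

**(a)** By volume comparison, the unit ball has an $\epsilon_j$-net with at most $(3\cdot2^j)^d$ points. Let $\mathcal C_j$ be its image under $(g_i)_{i\le m}$, and give each word the length $d\log(3\cdot2^j)$. The cost is at most $\sum_j2^{-j}d\log(3\cdot2^j)=d\log12\le3d$.

**(b)** Define the seminorm $\|u\|_S=\max_i\langle u,S_iu\rangle^{1/2}$, which satisfies $\|u\|_S\le\|u\|$. Put $\omega=2k+4\log m$.

**Step 1: nets.** We show that for each integer $s\ge1$, the ball $\{\|y\|\le\sqrt s\}$ has a $\frac12$-net $\mathcal N_s$ in $\|\cdot\|_S$ with

$$|\mathcal N_s|\le2e^{16\omega s}.\tag{16}$$

Let $y_1,\dots,y_N$ be points of this ball with pairwise $\|\cdot\|_S$-distances greater than $1/2$. Let $G$ be a standard Gaussian vector in their span $V$, with law $\gamma$. The compression of $S_i$ to $V$ has eigenvalues $\mu_l\in[0,1]$ with sum at most $k$. Hence

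$$\mathbb Ee^{\langle G,S_iG\rangle/4}=\prod_l(1-\mu_l/2)^{-1/2}\le e^{k/2}.$$

By Jensen's inequality, $\mathbb E\|G\|_S^2\le4\log(me^{k/2})=\omega$. The symmetric set $P=\{x\in V:\|x\|_S^2\le2\omega\}$ thus has $\gamma(P)\ge1/2$.

With $t=4\sqrt{2\omega}$, the translates $ty_l+P$ are disjoint. By symmetry of $P$,

$$\gamma(ty_l+P)=e^{-t^2\|y_l\|^2/2}\int_P\cosh\langle x,ty_l\rangle\,d\gamma(x)\ge\tfrac12e^{-16\omega s}.$$

So $N\le2e^{16\omega s}$, and a maximal separated set gives (16).

**Step 2: the code.** Each sequence $(s_1,z_1),\dots,(s_j,z_j)$, with integers $s_l\ge1$ and $z_l\in\mathcal N_{s_l}$, determines a point $v_j$ by the recursion

$$v_0=0,\qquad p_l=\operatorname*{argmin}\{\|x\|:\|x-v_{l-1}\|_S\le3\epsilon_l\},\qquad v_l=p_l+\epsilon_lz_l .$$

The minimizer exists and is unique, because the set is nonempty, closed and convex. To this sequence we assign the word $(g_i(v_j))_{i\le m}\in\mathcal C_j$ and the length

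$$b_j=(16\omega+2)\sum_{l\le j}s_l.$$

By (16), $\sum_{\mathcal C_j}e^{-b_j}\le(\sum_{s\ge1}2e^{-2s})^j\le1$, so this is a code.

**Step 3: encoding a point.** Fix $u$ with $\|u\|\le1$. For $j\in\mathbb Z$, let $x_j$ be the point of smallest norm in $\{x:\|x-u\|_S\le\epsilon_j\}$, and put $\alpha_j=\|x_j\|^2$. The sequence $\alpha_j$ is nondecreasing and lies in $[0,1]$. For $j\ge1$ define

$$s_j=1+\big\lfloor4^j(\alpha_{j+1}-\alpha_{j-3})\big\rfloor .$$

We choose the $z_j$ inductively so that $\|v_j-u\|_S\le\epsilon_j$. This inequality holds for $j=0$. Suppose it holds for $j-1$. Then

$$\|x_{j+1}-v_{j-1}\|_S\le\tfrac52\epsilon_j,\qquad\|p_j-u\|_S\le5\epsilon_j\le\epsilon_{j-3}.$$

The first inequality places $x_{j+1}$ in the convex set over which $p_j$ minimizes the norm, so $\langle p_j,x_{j+1}-p_j\rangle\ge0$. The second gives $\|p_j\|^2\ge\alpha_{j-3}$. Therefore

$$\|x_{j+1}-p_j\|^2\le\|x_{j+1}\|^2-\|p_j\|^2\le\alpha_{j+1}-\alpha_{j-3}\le s_j\epsilon_j^2.$$

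We can thus choose $z_j\in\mathcal N_{s_j}$ within $\|\cdot\|_S$-distance $1/2$ of $(x_{j+1}-p_j)/\epsilon_j$. Then

$$\|v_j-u\|_S\le\|v_j-x_{j+1}\|_S+\|x_{j+1}-u\|_S\le\epsilon_j,$$

which completes the induction. In particular, $|g_i(v_j)-g_i(u)|\le\epsilon_j$ for all $i$ and $j$.

Finally, $\sum_{l\ge1}(\alpha_{l+1}-\alpha_{l-3})\le4$ by telescoping. Hence

$$\sum_{j\ge1}\epsilon_j^2q_jb_j\le\frac43q(16\omega+2)\sum_{l\ge1}4^{-l}s_l\le\frac43q(16\omega+2)\Big(\frac13+4\Big)\le Cq(k+\log m).\qquad∎$$

### 4.6 Proofs of Corollary 2 and Theorems 4 and 5

**Corollary 2.** Apply Theorem 1 with the inner product $\langle u,Qv\rangle$. The growth constant becomes $1$. The operator in Assumption 1 becomes $LQ^{-1}$, which has norm $\kappa$ and trace $\sum_jL/\lambda_j$. The squared norm of the gradient becomes $\langle\nabla f,Q^{-1}\nabla f\rangle\le\|\nabla f\|^2/\lambda$. Substituting these into (3) and (4) gives the claim. ∎

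**Theorem 4.** Apply Lemma 8 with $\rho=R$ and $\eta=1/2$, together with Lemma 9. By (6) and (7), with probability at least $1-2\delta$, every $w_*+u\in\widehat{\mathcal W}$ satisfies

$$\mathcal E(u)\le\tfrac12\mathcal E(u)+\frac{CLR^2}n\Big(\min\{d,k+\log n\}+\log\frac2\delta\Big)+R\zeta_0.$$

Rearranging gives the claim. ∎

**Theorem 5.** Inequality (7) holds in any norm, and (6) holds with $\|\xi\|_*$ in place of $\|\xi\|$. The last statement of Lemma 8, with $\eta=1/9$ and $\rho=3\zeta/\lambda$, gives (8). Step 2 of Section 4.2 then gives (9) on all of $\widehat{\mathcal W}$. ∎

## 5. Conclusions and Future Work

For smooth convex losses whose risk grows quadratically, order $\kappa\min\{d,k+\log\kappa\}$ samples are necessary and sufficient, at fixed confidence, for every empirical minimizer to attain the $O(1/[\lambda n^2]+\kappa F_*/n)$ bound. For generalized linear models in high dimension, the answer is $\kappa\log\kappa$, under either quadratic growth or strong convexity.

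We leave three questions open.

1. Does the lower bound $\kappa k$ persist, with no logarithmic loss, when $F$ is strongly convex?
2. Is the dependence on $\nu$ in Theorem 3 optimal? In particular, can the factor $\log(2\nu)$ be removed?
3. What replaces the trace of $A$ in non-Euclidean spaces, where Theorem 5 still depends on $d$?

## Appendix A. Proof of Theorem 7

Both instances are built in a subspace $\mathbb R^m\subseteq\mathcal H$. The losses extend to $\mathcal H$ through the orthogonal projection onto that subspace.

We use the following fact twice. If $Z$ is a sum of indicators with pairwise nonpositive covariances, then $\mathbb EZ^2\le\mathbb EZ+(\mathbb EZ)^2$. The Cauchy–Schwarz inequality then gives

$$\Pr(Z>0)\ge\frac{\mathbb EZ}{1+\mathbb EZ}.\tag{17}$$

We also use $1-x\ge e^{-2x}$ for $0\le x\le1/2$.

### A.1 Proof of Part (a)

Let $m=\min\{d,\lfloor\kappa\rfloor\}$, and let $\mathcal W$ be the unit ball of $\mathbb R^m$. For each $a\le m$, take $f(w)=\frac12\langle e_a,w\rangle^2$ with probability $1/\kappa$. With the remaining probability take $f=0$. Each loss satisfies Assumption 1 with a projection of rank at most one. Moreover $F(w)=\|w\|^2/(2\kappa)$ on $\mathcal W$, so $w_*=0$ and $M=F_*=0$.

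Let $Z$ count the coordinates that are never sampled. Their indicators have nonpositive covariances, because $1-2/\kappa\le(1-1/\kappa)^2$. Also $\mathbb EZ\ge me^{-2n/\kappa}\ge4\delta$. By (17),

$$\Pr(Z>0)\ge\frac{4\delta}{1+4\delta}>2\delta.$$

If coordinate $a$ is never sampled, then $e_a$ is an empirical minimizer with excess risk $\lambda/2$. ∎

### A.2 Proof of Part (b)

**The domain.** Put

$$t=n/\kappa\in[1,d_*/14],\qquad m=\lceil d_*/2\rceil,\qquad N=\lceil e^{4t}\rceil\le e^{5t},\qquad\mu=7\sqrt{t/d_*}.$$

Then $m\le d$, and $m-1\ge3d_*/7$ because $d_*\ge14$.

There are unit vectors $\phi_1,\dots,\phi_N\in\mathbb R^{m-1}$ with $|\langle\phi_a,\phi_b\rangle|\le\mu$ for $a\ne b$. Indeed, by Hoeffding's inequality, independent normalized sign vectors fail this condition with probability at most $N^2e^{-(m-1)\mu^2/2}\le e^{10t-10.5t}<1$.

Define $u_a=(\sqrt\mu,\phi_a)$ and $y_a=(-\sqrt\mu,\phi_a)$. For all $a,b$,

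$$\langle y_a,u_b\rangle\ge\mathbf 1\{a=b\}-2\mu,\qquad\langle y_a,y_b\rangle=\langle u_a,u_b\rangle\le\mathbf 1\{a=b\}+2\mu.\tag{18}$$

In addition, $\langle y_a,u_b\rangle\le0$ for $a\ne b$. Let

$$\mathcal W=\Big\{\sum_ap_au_a:\ p\ge0,\ \sqrt\mu\,\|p\|_1\le1\Big\}.$$

Write $x$ for the first coordinate of $w$. For $w=\sum_ap_au_a\in\mathcal W$, we have $x=\sqrt\mu\|p\|_1$ and, by (18), $\|w\|^2\le\|p\|_2^2+2x^2$.

**The losses.** For $J\subseteq\{1,\dots,N\}$, let $K_J$ be the convex cone generated by $\{y_a:a\in J\}$, with $K_\emptyset=\{0\}$. Let $\Pi_J$ be the projection onto $K_J$, and define

$$\varphi_J(w)=\max_{y\in K_J}\Big(\langle y,w\rangle-\tfrac12\|y\|^2\Big)=\tfrac12\|\Pi_Jw\|^2.$$

This function is convex and nonnegative, and its gradient $\Pi_Jw$ is $1$-Lipschitz. It depends on $w$ only through the orthogonal projection onto the span of $K_J$. That projection therefore serves as $A$, and its trace is at most $\min\{m,|J|\}$.

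With probability $8/\kappa$, let $f(w)=\frac12(x-s)^2$, where $s$ is a uniform sign. For this loss $A$ is a projection of rank one. Otherwise let $f=\varphi_J$, where the random set $J$ contains each index with probability $\pi=1/(\kappa-8)\le2/\kappa$. Its law is chosen as follows.

- If $k\ge d_*/2$, then $m\le k$, and we include the indices independently.
- If $k<d_*/2$, then $\log\kappa>d_*/2\ge7t$. Hence $N\le\kappa^{5/7}\le\kappa/2$ and $N\pi\le1$. We let $J$ equal each singleton with probability $\pi$, and let it be empty otherwise.

In both cases $\|A\|\le1$ and $\operatorname{tr}A\le k$.

**Quadratic growth.** Let $w=\sum_ap_au_a\in\mathcal W$. Taking $y=\sum_{a\in J}p_ay_a$ in the definition of $\varphi_J$ and using (18) gives

$$\varphi_J(w)\ge\sum_{a\in J}\Big(\tfrac12p_a^2-3\mu p_a\|p\|_1\Big).$$

Since $(1-8/\kappa)\pi=1/\kappa$, it follows that

$$F(w)-F(0)\ge\frac1\kappa\Big(4x^2+\tfrac12\|p\|_2^2-3x^2\Big)\ge\frac{\|w\|^2}{2\kappa}.$$

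So Assumption 2 holds with $w_*=0$. Here $F_*=4/\kappa$ and $M=1$, and since $n\ge\kappa$,

$$0<\frac{M^2}{\lambda n^2}+\frac{\kappa F_*}n\le\frac5n.\tag{19}$$

**A bad minimizer.** Let $n_1$ be the number of sampled losses of the first type. It is binomial with mean $8t\ge8$. By Chebyshev's inequality, $1\le n_1\le16t$ with probability at least $7/8$. Condition on the types of all the samples, with $n_1$ in this range. The following two events are then independent.

1. The average $\bar s$ of the sampled signs is at least $1/(2\sqrt{n_1})$. The variable $n_1\bar s^2$ has mean $1$ and second moment at most $3$. By the Paley–Zygmund inequality and symmetry, this event has probability at least $3/32$.
2. Some index $a$ lies in none of the sampled sets $J$. The number of such indices has mean at least $N(1-\pi)^n\ge Ne^{-4t}\ge1$. Under either law of $J$, their indicators have nonpositive covariances. By (17), this event has probability at least $1/2$.

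All three events hold with probability at least $\frac78\cdot\frac3{32}\cdot\frac12>\frac1{25}$. In that case put $\widehat w=\bar s\,u_a/\sqrt\mu$, which lies in $\mathcal W$.

The first coordinate of $\widehat w$ is $\bar s$, so $\widehat w$ minimizes the sum of the losses of the first type. Every sampled $\varphi_J$ vanishes at $\widehat w$, because $\langle y_b,u_a\rangle\le0$ for all $b\in J$. Hence $\widehat w$ is an empirical minimizer. By quadratic growth,

$$F(\widehat w)-F_*\ge\frac{\bar s^2}{2\kappa\mu}\ge\frac1{128\,n\mu}=\frac1{896\,n}\sqrt{\frac{\kappa d_*}n}.$$

Combining this with (19) proves part (b). ∎
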